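# Gradient Descent Attains the Law of Robustness, up to Logarithms, in Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of robustness says that a two-layer network with $k$ neurons that fits $n$ randomly labeled points on the sphere $\mathbb S^{d-1}$ has Lipschitz constant at least of order $\sqrt{n/k}$, up to logarithms. It does not say whether training can reach this bound. Existing positive results use hand-built networks, or control the gradient of a linearized model at a typical input. In this work, we prove that unregularized gradient descent on the hidden layer of a randomly initialized cosine network converges linearly to an exact interpolant with worst-case Lipschitz constant $\tilde O(\sqrt{n/k})$. This holds at every width from $\tilde O(n/d)$ to $n$. The output scale is decisive: lazy training attains the law when $k\ge d$, but misses it by a factor $\sqrt{d/k}$ when $k<d$. For these narrow networks, we analyze trajectories on which the weights move by an inverse polylogarithmic fraction of their norm. Our tools are a stability estimate for the dynamics, Gaussian concentration, and a change of measure for a single trained neuron.

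## 1 Introduction

A neural network can fit its training data and still change its prediction under a very small perturbation of the input. Bubeck, Li and Nagaraj [1] proposed that this is unavoidable in small networks. For $n$ random points on $\mathbb S^{d-1}$ with random labels, about $n/d$ neurons suffice to interpolate, but they conjectured that every interpolant with $k$ neurons has Lipschitz constant $\Omega(\sqrt{n/k})$. Up to logarithmic factors, this law has been proved for polynomially bounded weights [2], and for arbitrary weights with piecewise linear activations [3].

These results limit what training can achieve. Among its further open problems, [1] asks how the law interacts with algorithms, and reports experiments in which trained networks appear to follow it. We study the resulting question: *"Does gradient descent find an interpolant that is as robust as its width allows?"* The available theory does not answer it.

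- The smooth interpolants of [1, 3] are assembled directly from the data and are not the output of training.
- Bombari, Kiyani and Mondelli [4] show that the neural tangent model with an even activation matches the law. However, they bound the gradient at a random test point, while the law concerns the worst point.
- Convergence is known with $\tilde O(n)$ parameters [5, 6], but those results do not bound the Lipschitz constant of the trained network.

We answer the question positively, up to logarithmic factors, for the cosine activation. We also show that the difference between typical and worst points is real. For $k\ll d$, the lazily trained network is far from optimally robust, and optimality requires leaving that regime.

### 1.1 Summary of contributions

- For all widths $n\log^{32}(n)/d\le k\le n$, gradient descent with a suitable output scale converges linearly to an interpolant with Lipschitz constant $\tilde O(\sqrt{n/k})$ (Theorem 1). It uses no regularization, projection, or adversarial training.
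- We determine the Lipschitz constant under lazy training. It is $\tilde\Theta(\sqrt{nd}/k)$ for $k\le d$ and $\tilde O(\sqrt{n/k})$ for $k\ge d$ (Theorem 2).
- We keep the Jacobian well conditioned along trajectories that are polynomially longer than the radius given by its smoothness.

### 1.2 Further related work

**Table 1:** Robustness guarantees on random data. GD = gradient descent.

| Method | Activation | Quantity | Bound | Reference |
|---|---|---|---|---|
| Construction | ReLU | Lipschitz constant | $O(n\log(d)/k)$ | [1] |
| Construction, approximate fit, $k=\tilde\Theta(n/d)$ | Power | Lipschitz constant | $O(\sqrt{n/k})$ | [1] |
| Linearized model | Even | Gradient at a random point | $\tilde O(\sqrt{n/k})$ | [4] |
| GD, exact fit | Cosine | Lipschitz constant | $\tilde O(\sqrt{n/k})$ | **This paper** |

Several results point in the negative direction. Gradient flow on ReLU networks can select non-robust classifiers even when robust ones exist [7], and lazily trained ReLU networks are vulnerable to attacks [8]. Min and Vidal [9] show that changing the activation can help on clustered data. These works do not study the optimal tradeoff between width and robustness.

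On the technical side, Lemma 2 is the short-trajectory argument of Oymak and Soltanolkotabi [10] and Song et al. [11]. Paired initialization and the lazy limit at large output scale appear in [12, 5]. Our stability estimate is related to the weak convexity argument of Richards and Kuzborskij [13]. Lemma 6 adapts the classical principle that exponentials whose frequencies have no short integer relations behave like independent variables [14].

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Scalar functions act on matrices entrywise. The Lipschitz constant on the closed unit ball is $\operatorname{Lip}(f)$. We set $\ell=\log n$. The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

## 2 Problem, definitions, and assumptions

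Let $Z=[z_1,\dots,z_n]\in\mathbb R^{d\times n}$ be standard Gaussian. The inputs $x_i=z_i/\|z_i\|$ are the columns of $X$, and $\Gamma=X^\top X$. The label vector $y$ is uniform on $\{\pm1\}^n$ and independent of $Z$.

The network has even width $k=2m$, output scale $a>0$, and hidden weights $W\in\mathbb R^{k\times d}$ with rows $w_j$:
$$f_W(x)=\frac a{\sqrt k}\sum_{j=1}^k\epsilon_j\cos\langle w_j,x\rangle .$$
Here $\epsilon_j=1$ for $j\le m$ and $\epsilon_j=-1$ otherwise. Differentiating in $x$ gives
$$\|\nabla f_W(x)\|\le a\|W\|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

Let $\Phi(W)=(f_W(x_i))_{i\le n}$, and let $e=\Phi(W)-y$ be the residual. The derivative of $\Phi$ is $aJ(W)$, where
$$(J(W)V)_i=-\frac1{\sqrt k}\sum_j\epsilon_j\sin\langle w_j,x_i\rangle\,\langle v_j,x_i\rangle .$$

**Definition 1 (Kernels).** With $D_j=\operatorname{diag}(\sin(X^\top w_j))$ and $\hat D_j=\operatorname{diag}(\cos(X^\top w_j))$, let
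$$K(W)=J(W)J(W)^*=\frac1k\sum_jD_j\Gamma D_j,\qquad \hat K(W)=\frac1k\sum_j\hat D_j\Gamma\hat D_j .$$

**Initialization and training.** Let $G\in\mathbb R^{m\times d}$ be standard Gaussian with rows $g_j$, independent of the data. Put $g_{j+m}=g_j$ and $w_j(0)=\ell g_j$, so that $f_{W_0}=0$. Gradient descent on $\frac12\|e\|^2$ with learning rate $1/(2a^2)$ is
$$W_{t+1}=W_t-\frac1{2a}J(W_t)^*e_t .\tag{2}$$

**Assumption 1.** The sample size $n$ exceeds a sufficiently large absolute constant, $d\le n$, and $\ell^{32}n/d\le k\le n$.

In particular, $d\ge\ell^{32}$ and $\theta:=n/(kd)\le\ell^{-32}$. We also fix $r=\lfloor d/\ell^2\rfloor$ and $\kappa=\sqrt{\ell^3/d}$. The following lemma is proved in Appendix A.

**Lemma 1 (Initialization).** The event $\mathcal I$ that (a)–(c) hold has probability at least $1-n^{-20}$.

- (a) All $\|z_i\|\ge\sqrt d/2$, $\|\Gamma\|\le Cn/d$, and $\big|\|Xc\|^2-\|c\|^2\big|\le C\ell^{-1/2}\|c\|^2$ for all $r$-sparse $c$.
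- (b) All $\|g_j\|\in[\sqrt d/2,2\sqrt d]$, and $\|G\|\le C(\sqrt k+\sqrt d)$. If $k\le d$, then $GG^\top\succeq (d/16)I$.
- (c) $\|K(W_0)-I/2\|\le1/8$, $\|\hat K(W_0)-I/2\|\le1/8$, and $\|\sin(W_0X)\|\le C\sqrt{n\ell}$.

On $\mathcal I$, for $\|v\|\le1$, any $r$ of the numbers $\langle v,x_i\rangle^2$ sum to at most $2$. Since $r\kappa^2>2$, fewer than $r$ of them exceed $\kappa^2$. Hence
$$\sum_i\langle v,x_i\rangle^2\,\mathbf 1\{|\langle v,x_i\rangle|>\kappa\}\le2.\tag{3}$$

## 3 Gradient descent

We first record the local convergence argument of [10, 11] in our normalization. See Appendix B for the proof.

**Lemma 2 (Local convergence).** Let $\beta=\|X\|/\sqrt k$. Then $\|J(W)-J(W')\|\le\beta\|W-W'\|_F$ for all $W,W'$. Suppose that
$$\|K(W_{t_0})-I/2\|\le\tfrac14,\qquad \|e_{t_0}\|\le\frac a{500\beta}.$$
Then $\|e_{t+1}\|\le0.9\|e_t\|$ for all $t\ge t_0$, and the trajectory after $t_0$ has Frobenius length at most $5\|e_{t_0}\|/a$.

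On $\mathcal I$ we have $\beta\le C\sqrt\theta\le1$. Replacing sines by cosines in $J$ gives a factorization $\hat K=\hat J\hat J^*$, and $\hat J$ is $\beta$-Lipschitz by the same proof.

## 4 Robust shallow neural networks

### 4.1 Main result

**Theorem 1 (Gradient descent attains the law).** Under Assumption 1, choose
$$a=\ell^{11}\sqrt{\frac n{kd}}\quad\text{if }k\le d,\qquad\qquad a=n^3\quad\text{if }k>d.$$
With probability at least $1-n^{-2}$, the iterates (2) satisfy $\|e_t\|^2\le n(7/8)^t$ for all $t$ and converge to a limit $W_\infty$ with
$$f_{W_\infty}(x_i)=y_i\ \text{ for all }i,\qquad \operatorname{Lip}(f_{W_\infty})\le2\ell^{13}\sqrt{n/k}.$$
If $k\le d$, the Lipschitz bound holds on all of $\mathbb R^d$ and for every iterate.

The case $k\le d$ is proved in Appendix C. The case $k>d$ follows from Theorem 2 below.

**Remark 1.** By [2], with high probability, every interpolating two-layer network of width $k$ with a Lipschitz activation and polynomially bounded weights has Lipschitz constant $\tilde\Omega(\sqrt{n/k})$. No algorithm producing such networks can therefore improve on Theorem 1 by more than logarithmic factors.

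### 4.2 Order analysis

Let $k\le d$. If $\|W_t\|$ stays $\tilde O(\sqrt d)$, then (1) gives the optimal Lipschitz constant when $a=\tilde O(\sqrt\theta)$. Applying Lemma 2 at initialization would instead require $a$ of order $\sqrt{n\theta}$, which is larger by about $\sqrt n$. Smoothness of the Jacobian is thus useful only at the end of training.

For the first $O(\ell)$ steps, we compare two runs with each other. As long as five bounds hold, the iterate is a Lipschitz function of the Gaussian pair $(Z,G)$, so the five quantities concentrate. Symmetries control four of their means. For the fifth, the kernel, we show that each trained neuron is a near-identity function of its own initialization. It therefore avoids any fixed set of sufficiently small Gaussian measure. Concentration then returns the five bounds with better constants, which closes an induction over time.

## 5 Lazy training

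As $a$ grows, the trained network approaches its linearization at $W_0$. The next result, proved in Appendix D, describes its robustness.

**Theorem 2 (Lazy training).** Under Assumption 1, let $a\ge n^3$. With probability at least $1-n^{-2}$, we have $\|e_t\|^2\le n(7/8)^t$ for all $t$, the iterates converge, and
$$\operatorname{Lip}(f_{W_\infty})\le\ell^4\Big(\sqrt{\frac nk}+\frac{\sqrt{nd}}k\Big).$$
If $k\le d$, then also $\operatorname{Lip}(f_{W_\infty})\ge\sqrt{nd}/k$.

**Remark 2.** Take $n\approx d^{5/4}$ and $k\approx d^{1/2}$. From the same data and the same initial hidden weights, lazy training gives Lipschitz constant $\tilde\Theta(d^{5/8})$, while the scale of Theorem 1 gives $\tilde O(d^{3/8})$.

## 6 Conclusions and future work

We proved that gradient descent realizes the tradeoff between width and worst-case robustness, up to logarithmic factors, and that lazy training fails to do so when $k\ll d$.

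The result has limits. The logarithmic exponents are large and not optimized, so the statement is asymptotic. We train only the hidden layer and assume $n\ge d$. The proof uses both the evenness and the periodicity of the cosine. Whether gradient descent attains the law without logarithms, or with ReLU, is not settled here.

## A Probabilistic tools and proof of Lemma 1

We use four standard facts.

**(T1)** Let $E$ be an event in a standard Gaussian space with $\mathbb P(E)\ge1/2$, and let $F$ be real-valued and $L$-Lipschitz on $E$. For $u\ge1$,
$$\mathbb P\big(E,\ |F-\mathbb E[F\mid E]|>CLu\big)\le\exp(-u^2).$$
Indeed, extend $F$ to an $L$-Lipschitz function and apply Gaussian concentration. The extension has variance at most $L^2$, so its mean is within $2L$ of $\mathbb E[F\mid E]$.

**(T2)** For a Lipschitz map $F$ from a standard Gaussian space to symmetric $n\times n$ matrices,
$$\mathbb E\|F-\mathbb EF\|\le C\sqrt\ell\ \mathbb E\Big\|\sum_b(\partial_bF)^2\Big\|^{1/2}.$$
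This combines Pisier's inequality $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(g)[g']\|$, where $g'$ is an independent copy of $g$ [15], with the bound for matrix Gaussian series [16].

**(T3)** If the $\xi_i$ are independent, centered and bounded by $1$, and $A$ has zero diagonal, then $\|\xi^\top A\xi\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|)$ for $p\ge2$ [17].

**(T4)** Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\|\mathbb EY\|\le\mu$. By matrix Bernstein [16], $\|Y-\mathbb EY\|\le C(\sqrt{\mu R\ell}+R\ell)$ with probability at least $1-n^{-30}$.

*Proof of Lemma 1.* Parts (a) and (b) follow from concentration of Gaussian norms and the singular value and restricted isometry bounds in [18, Corollary 5.35, Theorems 5.39 and 5.65]. They fail with probability at most $Cn\exp(-d/(C\ell))$.

For (c), fix $Z$ satisfying (a). Then $\|x_i\pm x_{i'}\|\ge1$ for $i\ne i'$. For $w\sim\mathcal N(0,\ell^2I)$,
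$$\mathbb E\sin\langle w,x_i\rangle\sin\langle w,x_{i'}\rangle=\tfrac12\exp\big(-\tfrac{\ell^2}2\|x_i-x_{i'}\|^2\big)-\tfrac12\exp\big(-\tfrac{\ell^2}2\|x_i+x_{i'}\|^2\big).$$
For cosines, the two terms are added. With $S=\sin(W_0X)$, the means of $K(W_0)$, $\hat K(W_0)$ and $S^\top S/k$ are therefore entrywise within $\exp(-\ell^2/2)$ of $I/2$.

Apply (T4) to the $m$ independent pairs of neurons. Take $(\mu,R)=(1,C\theta)$ for the kernels and $(\mu,R)=(n,2n)$ for $S^\top S$. ∎

## B Proof of Lemma 2

For $c\in\mathbb R^n$,
$$\|(J(W)-J(W'))^*c\|_F^2=\frac1k\sum_j\|X(D_j-D_j')c\|^2\le\beta^2\sum_ic_i^2\|(W-W')x_i\|^2.$$
This proves the first claim.

On the Frobenius ball of radius $1/(100\beta)$ around $W_{t_0}$, we have $\|J-J(W_{t_0})\|\le0.01$ and $\|J\|\le1$. Suppose that the iterates up to time $t$ lie in this ball and the contraction has held so far. Step $s$ has length at most $\|e_s\|/(2a)$. The total length up to time $t+1$ is then at most $5\|e_{t_0}\|/a\le1/(100\beta)$, so $W_{t+1}$ is also in the ball.

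Let $\bar J$ be the average of $J$ over the segment $[W_t,W_{t+1}]$. Then
$$e_{t+1}=\big(I-\tfrac12\bar JJ(W_t)^*\big)e_t,\qquad\|\bar JJ(W_t)^*-K(W_{t_0})\|\le0.02 .$$
Thus $\|e_{t+1}\|\le(7/8+0.01)\|e_t\|$, which completes the induction. ∎

## C Proof of Theorem 1

Throughout this appendix $k\le d$, so $n\le d^2$. Set
$$h=\ell^{-6},\qquad\delta=\ell^{-4},\qquad T=\lceil30\ell\rceil.$$
The choice $a=\ell^{11}\sqrt\theta$ gives
$$n^{-1/2}\le a\le\ell^{-5},\qquad \frac{\ell^5\sqrt{n/d}}{\sqrt k}=ah,\qquad\sqrt{n/k}\le ah\sqrt d.\tag{4}$$

We fix $y$ in which each label occurs at least $n/3$ times. This excludes an event of probability at most $2\exp(-n/18)$. All probabilities below refer to $(Z,G)$. We extend $W_t$ to real $t$ by linear interpolation and put $e_t=\Phi(W_t)-y$.

### C.1 Regular states

Define
$$\Psi_e(w)=\sum_ie_i\cos\langle w,x_i\rangle,\qquad\mathcal A=\{w:\ \ell\sqrt d/4\le\|w\|\le4\ell\sqrt d\}.$$
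Row $j$ of $J(W)^*e$ is $k^{-1/2}\epsilon_j\nabla\Psi_e(w_j)$, and $\langle e,\Phi(W)\rangle=ak^{-1/2}\sum_j\epsilon_j\Psi_e(w_j)$.

**Definition 2.** For $\rho\in\{1,2\}$, a state $(W,X)$ with residual $e$ is *$\rho$-regular* if

- (R1) $\|W\|\le\rho\ell^2\sqrt d$;
- (R2) $\|\sin(WX)\|\le\rho\ell^2\sqrt n$;
- (R3) $\|K(W)-I/2\|\le\rho/8$ and $\|\hat K(W)-I/2\|\le\rho/8$;
- (R4) $\|e\|_\infty\le3\rho$;
- (R5) $\sup_{w\in\mathcal A}\|\nabla^2\Psi_e(w)\|\le\rho\ell^5\sqrt{n/d}$.

Note that (R3) implies $\|J\|,\|\hat J\|\le1$.

Any $w,w'\in\mathcal A$ are joined inside $\mathcal A$ by a radial segment and a circular arc of total length at most $3\|w-w'\|$. Let $e$ be the residual of a 2-regular state. Integrating (R5) once along this path, and using (4), gives
$$k^{-1/2}\|\nabla\Psi_e(w)-\nabla\Psi_e(w')\|\le Cah\|w-w'\|.\tag{5}$$
Integrating again and summing over neurons gives, for all $U,U'$ with rows in $\mathcal A$,
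$$\big|\langle e,\Phi(U')-\Phi(U)-aJ(U)(U'-U)\rangle\big|\le Ca^2h\|U'-U\|_F^2.\tag{6}$$

**Lemma 3.** On $\mathcal I$, suppose that the run is 2-regular on $[0,t]$, where $t\le T$. Then, for all $s\le t$ and all $j$,
$$\|w_j(s)-w_j(0)\|\le\delta\|w_j(0)\|,\qquad w_j(s)\in\mathcal A,\qquad\|e_s\|^2\le n(7/8)^{\lfloor s\rfloor}.$$

*Proof.* The gradient $\nabla\Psi_e$ is odd. Taking $w'=-w$ in (5) shows that one step moves a neuron $w\in\mathcal A$ by at most $Ch\|w\|$. Since $ChT\le\delta$, the first two claims follow by induction.

Let $s$ be an integer, let $\tau\in[0,1]$ with $s+\tau\le t$, and put $P=J(W_s)^*e_s$. By (R3) along the segment, $\|e_{s+\tau}-e_s\|\le\tau\|P\|_F/2$. By (6),
$$\langle e_s,e_{s+\tau}-e_s\rangle\le(-\tau/2+Ch\tau^2)\|P\|_F^2.$$
Hence $\|e_{s+\tau}\|^2\le\|e_s\|^2-\frac\tau2\|P\|_F^2\le(1-\tau/8)\|e_s\|^2$. ∎

### C.2 Stability of the trajectory

**Lemma 4.** Consider two realizations $(Z,G),(Z',G')\in\mathcal I$ whose runs are 2-regular on $[0,t]$, where $t\le T$. Then
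$$\|W_t-W_t'\|_F+\frac{\|e_t-e_t'\|}a\le C\ell\|G-G'\|_F+C\ell^{5/2}\|Z-Z'\|_F.\tag{7}$$
If the realizations differ only in $g_j$, then
$$\|(w_j(t)-\ell g_j)-(w_j'(t)-\ell g_j')\|\le\delta\ell\|g_j-g_j'\|.\tag{8}$$

*Proof.* Fix a time in $[0,t]$, drop it from the notation, and show the dependence on the data explicitly. Set
$$V=W-W',\quad\Xi=X-X',\quad v=\|V\|_F,\quad\zeta=\ell^2\sqrt d\,\|\Xi\|_F,\quad u=\|e-e'\|/a,$$
$$Q=\big(J(W,X)^*e-J(W',X')^*e'\big)/a .$$

*Step 1: the size of $Q$.* Decompose
$$aQ=J(W,X)^*(e-e')+\big(J(W,X)-J(W,X')\big)^*e'+\big(J(W,X')-J(W',X')\big)^*e'.$$
The first term has norm at most $au$. The third has norm at most $Cahv$, by (5) for the primed state. Up to the signs of its rows, the second equals
$$k^{-1/2}\Big[\sin(WX)\operatorname{diag}(e')\,\Xi^\top+\big(\sin(WX)-\sin(WX')\big)\operatorname{diag}(e')X'^\top\Big].$$
By (R1), (R2), (R4) and (4), its norm is at most $C\ell^2\sqrt{n/k}\,\|\Xi\|_F\le Cah\zeta$. Therefore
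$$\|Q\|_F\le u+Ch(v+\zeta).\tag{9}$$

*Step 2: a mixed difference.* We claim that
$$\big|\langle e',\Phi(W,X)-\Phi(W',X)-\Phi(W,X')+\Phi(W',X')\rangle\big|\le Ca^2hv\zeta.\tag{10}$$
For real numbers $b_0,b_1,b_2,b_3$ with sum $b$, Taylor's theorem gives
$$\big|\cos b_0-\cos(b_0+b_1)-\cos(b_0+b_2)+\cos b+b_3\sin b\big|\le|b_1b_2|+b_3^2 .$$
Apply this entrywise to $WX$, $-VX$, $-W\Xi$ and $V\Xi$, whose sum is $W'X'$. The left side of (10) is then at most $ak^{-1/2}\|e'\|_\infty$ times
$$\|\sin(W'X')\|\,v\|\Xi\|_F+\|VX\|_F\|W\Xi\|_F+\|V\Xi\|_F^2 .$$
Each term is at most $C\ell^2\sqrt n\,v\|\Xi\|_F$. For the last one, use $\|V\Xi\|_F^2\le\|V\|\,\|\Xi\|\,v\|\Xi\|_F$, together with $\|V\|\le4\ell^2\sqrt d$ and $\|\Xi\|\le C\sqrt{n/d}$. Now (4) proves (10).

*Step 3: approximate monotonicity.* By (1), $\|\Phi(W',X)-\Phi(W',X')\|\le2a\zeta$. Thus
$$a^2u^2\le\langle e-e',\Phi(W,X)-\Phi(W',X)\rangle+2a^2u\zeta .$$
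Apply (6) at $U=W$ to the term containing $e$. In the term containing $e'$, replace $X$ by $X'$ using (10), and apply (6) for the primed state at $U=W'$. This gives
$$u^2\le\langle Q,V\rangle+2u\zeta+Ch(v^2+v\zeta),$$
and hence
$$u^2/2\le\langle Q,V\rangle+Chv^2+C\zeta^2.\tag{11}$$

*Step 4: iteration.* Inequalities (9) and (11) imply $u\le C(v+\zeta)$. They also imply, for $0\le\tau\le1/2$,
$$\|V-\tau Q\|_F^2\le v^2-\tau u^2+2\tau^2u^2+Chv^2+C\zeta^2\le(1+Ch)v^2+C\zeta^2.$$
A full or partial step of (2) replaces $V$ by such a $V-\tau Q$. Since $hT\le1$, at all times up to $t$ we have
$$u+v\le C\|W_0-W_0'\|_F+C\sqrt T\zeta.$$
The map $z\mapsto z/\|z\|$ is $2/\sqrt d$-Lipschitz on $\{\|z\|\ge\sqrt d/2\}$. So $\zeta\le2\ell^2\|Z-Z'\|_F$, and (7) follows.

Finally, suppose that only $g_j$ differs. By (5) and (7), one step changes $w_j-w_j'$ by at most
$$Ch\|w_j-w_j'\|+\beta\|e-e'\|/a\le C(h+\sqrt\theta)\,\ell\|g_j-g_j'\|.$$
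Since $\sqrt\theta\le h$ and $ChT\le\delta$, summing over the steps proves (8). ∎

### C.3 Estimating the Hessian

Three types of transformation preserve the law of $(Z,G)$ and commute with (2).

1. Changing the sign of $g_j$ changes the signs of $w_j(t)$ and $w_{j+m}(t)$, and leaves the other neurons and $e_t$ unchanged.
2. Applying one orthogonal map to all $z_i$ and $g_j$ rotates all neurons and leaves $e_t$ unchanged.
3. Permuting inputs that have the same label permutes the entries of $e_t$.

We call an event *invariant* if all three types preserve it. The event $\mathcal I$ is invariant, and so is $\rho$-regularity at any time.

**Lemma 5.** Let $E\subseteq\mathcal I$ be invariant with $\mathbb P(E)\ge1/2$. Let $e=e(Z,G)$ be unchanged by transformations of type 2. Suppose that, on $E$, it is 1-Lipschitz and $\|e\|_\infty\le6$. Then
$$\mathbb P\Big(E,\ \sup_{w\in\mathcal A}\|\nabla^2\Psi_e(w)\|>\ell^5\sqrt{n/d}\Big)\le n^{-20}.$$

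*Proof.* Fix $w\in\mathcal A$ and a unit vector $v$. Let
$$\psi(x)=\cos\langle w,x\rangle\,\min\{\langle v,x\rangle^2,\kappa^2\},\qquad F=\sum_ie_i\psi(x_i).$$
By (3), $|v^\top\nabla^2\Psi_e(w)v|\le|F|+12$ on $E$. We have $|\psi|\le\kappa^2$ and
$$|\psi(x)-\psi(x')|\le\kappa^2|\langle w,x-x'\rangle|+2\kappa|\langle v,x-x'\rangle|.\tag{12}$$
On $E$, the function $F$ is therefore Lipschitz in $(Z,G)$ with constant at most
$$\sqrt n\kappa^2+C\sqrt{n/d}\,(\kappa^2\|w\|+\kappa)\le C\ell^4\sqrt n/d .$$

Averaging over transformations of type 2 gives $\mathbb E[F\mid E]=\mathbb E[\sum_ie_i\mid E]\cdot\mathbb E\psi(x)$, where $x=z/\|z\|$ is uniform on the sphere.

To estimate $\mathbb E\psi(x)$, put $\tilde x=z/\sqrt d$. Its norm is independent of $x$ and satisfies $\mathbb E\big|\|\tilde x\|-1\big|\le C/\sqrt d$. By (12),
$$|\mathbb E\psi(x)-\mathbb E\psi(\tilde x)|\le C\ell^4d^{-3/2}.$$
Removing the truncation changes $\mathbb E\psi(\tilde x)$ by at most $\exp(-\ell^3/C)$. Without truncation, the mean is
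$$\mathbb E\cos\langle w,\tilde x\rangle\langle v,\tilde x\rangle^2=\frac1d\Big(1-\frac{\langle v,w\rangle^2}d\Big)\exp\Big(-\frac{\|w\|^2}{2d}\Big),$$
which is at most $\exp(-\ell^2/32)$ in absolute value. Since $n\le d^2$, we obtain
$$|\mathbb E[F\mid E]|\le C\ell^4nd^{-3/2}\le C\ell^4\sqrt{n/d}.$$

Take a $1/n$-net of $\mathcal A\times\mathbb S^{d-1}$ of size $\exp(Cd\ell)$. Apply (T1) with $u$ a large multiple of $\sqrt{d\ell}$. Outside a subset of $E$ of probability at most $n^{-20}$, we get $|F|\le C\ell^{9/2}\sqrt{n/d}$ throughout the net. The map $(w,v)\mapsto v^\top\nabla^2\Psi_e(w)v$ is $Cn$-Lipschitz, so passing to all $(w,v)$ adds only a constant. ∎

### C.4 The kernel of one Gaussian neuron

For a unit vector $c\in\mathbb R^n$, define
$$q_c(w)=\sum_{i\ne i'}c_ic_{i'}\Gamma_{ii'}\sin\langle w,x_i\rangle\sin\langle w,x_{i'}\rangle .$$

**Lemma 6.** Fix $Z$ satisfying Lemma 1(a) and a unit vector $c$. For $w\sim\mathcal N(0,\ell^2I)$,
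$$\mathbb P(|q_c(w)|>0.01)\le\exp(-d/\ell^3).$$
The same holds with cosines in place of sines.

*Proof.* Write $q_c(w)=H(X^\top w)$, where $H$ is a trigonometric polynomial in $n$ phases. Let $p$ be the least even integer with $p\ge d/\ell^3$, so that $2p\le r$. Let $\varphi$ be uniform on $[0,2\pi]^n$.

*Comparison with independent phases.* Since $H^p\ge0$, all its Fourier coefficients have modulus at most $\mathbb EH(\varphi)^p$. Its frequencies $\nu\in\mathbb Z^n$ are $2p$-sparse, so $\|X\nu\|^2\ge\|\nu\|^2/2$. The Gaussian characteristic function then gives
$$\mathbb Eq_c(w)^p\le\mathbb EH(\varphi)^p\sum_{\nu\in\mathbb Z^n}\exp(-\ell^2\|\nu\|^2/4)\le2\,\mathbb EH(\varphi)^p .$$

*Moments for independent phases.* The variables $\xi_i=\sin\varphi_i$ are independent, centered and bounded by $1$. Split $c=c'+c''$, where $c'$ keeps the $r$ entries of largest magnitude. The weights $(c_i'')^2$ are at most $1/r$ and sum to at most $1$. Hence $M=\operatorname{diag}(c'')\Gamma\operatorname{diag}(c'')$ satisfies
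$$\|M\|=\max_{\|v\|=1}\sum_i(c_i'')^2\langle v,x_i\rangle^2\le2/r,\qquad\|M\|_F^2\le\|M\|\operatorname{tr}M\le2/r.$$
Let $M^\circ$ be the off-diagonal part of $M$. Then
$$H(\varphi)=\big(\|X(c'\odot\xi)\|^2-\|c'\odot\xi\|^2\big)+2\langle X(c'\odot\xi),X(c''\odot\xi)\rangle+\xi^\top M^\circ\xi .$$

The first term is at most $C\ell^{-1/2}$ in absolute value, by Lemma 1(a). Conditionally on $c'\odot\xi$, the second is a linear form in the remaining $\xi_i$ whose coefficient vector has norm at most $C/\sqrt r$. Its $L^p$ norm is thus at most $C\sqrt{p/r}$. By (T3), the third has $L^p$ norm at most $C(\sqrt{p/r}+p/r)$.

So $\|q_c(w)\|_{L^p}\le C\ell^{-1/2}$, and Markov's inequality proves the claim. The proof for cosines is identical. ∎

### C.5 Recovering regularity

**Lemma 7.** Let $t\le T$, and let $E\subseteq\mathcal I$ be a closed invariant event on which the run is 2-regular on $[0,t]$. Consider (R1)–(R5) at time $t$ with $\rho=1$.

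- (i) If $\mathbb P(E)\ge1/2$, then $\mathbb P(E,\text{ (R4) or (R5) fails})\le n^{-15}$.
- (ii) If $Z$ satisfies $\mathbb P(E^c\mid Z)\le n^{-3}$, then $\mathbb P(E,\text{ one of (R1)–(R3) fails}\mid Z)\le n^{-15}$.

*Proof of (i).* By (7) and (4), $e_t$ is $\ell^{-2}$-Lipschitz on $E$. By Lemma 3, $\|e_t\|^2\le n$. Each label class has at least $n/3$ points, so transformations of type 3 give $\mathbb E[e_{t,i}^2\mid E]\le3$ for every $i$. Now (T1) with $u=\ell$ and a union bound give (R4). Lemma 5 gives (R5).

*Proof of (ii).* Fix such a $Z$. All probabilities now refer to $G$. By (7), $W_t$ is $C\ell$-Lipschitz on $E$.

*Conditions (R1) and (R2).* Fix unit vectors $b\in\mathbb R^k$ and $v\in\mathbb R^d$, and put $S=\sin(W_tX)$. Transformations of type 1 give
$$\mathbb E[b^\top W_tv\mid E]=0,\qquad\mathbb E[\|S^\top b\|^2\mid E]\le2n.$$
The second bound holds because cross terms between different pairs of neurons have mean zero.

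On $E$, the functions $b^\top W_tv$ and $\|S^\top b\|$ have Lipschitz constants $C\ell$ and $C\ell\sqrt{n/d}$. Since $k\le d$, the unit spheres have $1/4$-nets of size at most $9^d$. Applying (T1) on these nets with $u=C\sqrt d$ gives $\|W_t\|\le C\ell\sqrt d$ and $\|S\|\le C\ell\sqrt n$, except with probability $\exp(-d)$.

*Condition (R3): fluctuations.* By Kirszbraun's theorem, $W_t$ extends from $E$ to a $C\ell$-Lipschitz function $\widetilde W$ of $G$. Put $\widetilde K=K(\widetilde W)$.

For a fixed $W$ and a standard Gaussian $V\in\mathbb R^{k\times d}$, the derivative of $K$ in direction $V$ is
$$DK(W)[V]=\frac1k\sum_j(N_j+N_j^\top),\qquad N_j=\operatorname{diag}(X^\top v_j)\hat D_j\Gamma D_j.$$
The $N_j$ are independent and centered. Since $D_j^2,\hat D_j^2\preceq I$ and $\Gamma^2\preceq\|\Gamma\|\Gamma$,
$$\mathbb EN_jN_j^\top\preceq\|\Gamma\|\ \Gamma\odot(\hat D_j\Gamma\hat D_j),\qquad\mathbb EN_j^\top N_j\preceq\|\Gamma\|\,D_j\Gamma D_j.$$
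We have $(N+N^\top)^2\preceq2NN^\top+2N^\top N$. Also $\|\Gamma\odot\hat K\|\le\|\hat K\|$ by the Schur product theorem, because $\Gamma$ has unit diagonal. Therefore
$$\big\|\mathbb E(DK(W)[V])^2\big\|\le C\theta\big(\|K(W)\|+\|\hat K(W)\|\big).\tag{13}$$

Composing with the derivative of $\widetilde W$ replaces $V$ by a centered Gaussian with covariance at most $C\ell^2I$. Adding an independent centered Gaussian only increases the expected square in the semidefinite order. So (13) holds for the composition with an extra factor $C\ell^2$.

Both kernels have norm at most $1$ on $E$ and at most $n$ everywhere. Thus (T2) gives
$$\mathbb E\|\widetilde K-\mathbb E\widetilde K\|\le C\ell^{3/2}\sqrt\theta.\tag{14}$$

*Condition (R3): the mean.* For a fixed unit vector $c$,
$$c^\top D_j\Gamma D_jc-\tfrac12=q_c(w_j(t))-\tfrac12\sum_ic_i^2\cos(2\langle w_j(t),x_i\rangle).\tag{15}$$
Fix all rows of $G$ except $g_j$. On the resulting section of $E$, consider the map $\Theta:\ell g_j\mapsto w_j(t)$.

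By (8), $\Theta$ is injective and its inverse is $(1-\delta)^{-1}$-Lipschitz. Taking preimages therefore increases Lebesgue measure by a factor of at most $(1-\delta)^{-d}\le\exp(2\delta d)$. By Lemma 3 and Lemma 1(b), $\|\Theta(w)\|\le(1+\delta)\|w\|$ and $\|w\|\le2\ell\sqrt d$. So the density of $\mathcal N(0,\ell^2I)$ at $w$ is at most $\exp(6\delta d)$ times its value at $\Theta(w)$. Integrating over the other rows, we get for every Borel set $B$
$$\mathbb P(E,\ w_j(t)\in B)\le\exp(8\delta d)\,\mathbb P(\ell g_j\in B).$$
Since $|q_c|\le n$, Lemma 6 yields
$$\mathbb E\big[\mathbf 1_E|q_c(w_j(t))|\big]\le0.01+n\exp(8d/\ell^4-d/\ell^3)\le0.02.\tag{16}$$

For the last term of (15), fix $i$ and also fix the component of $g_j$ orthogonal to $x_i$. Put $\tau=\ell\langle g_j,x_i\rangle\sim\mathcal N(0,\ell^2)$. By (8), on the section of $E$ we have $\langle w_j(t),x_i\rangle=\tau+\gamma(\tau)$ with $\gamma$ $\delta$-Lipschitz. Extend $\gamma$ to $\mathbb R$ with the same constant, and set $\chi(\tau)=\cos(2\tau+2\gamma(\tau))$.

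Then $|\chi(\tau+\pi/2)+\chi(\tau)|\le\pi\delta$. The laws of $\tau$ and $\tau+\pi/2$ are within $C/\ell$ in total variation. Hence $|\mathbb E\chi(\tau)|\le C/\ell$, and so
$$\big|\mathbb E[\mathbf 1_E\cos(2\langle w_j(t),x_i\rangle)]\big|\le C/\ell+\mathbb P(E^c).\tag{17}$$

Average (15) over $j$ and use (16) and (17). The event $E^c$ contributes at most $n\cdot n^{-3}$. As $c$ was arbitrary, $\|\mathbb E\widetilde K-I/2\|\le0.03$.

*Condition (R3): the tail.* Together with (14), this gives $\mathbb E[\|K(W_t)-I/2\|\mid E]\le0.04$. On $E$, the function $\|K(W_t)-I/2\|$ is $C\ell\sqrt\theta$-Lipschitz, by Lemma 2 and $\|J\|\le1$. By (T1) with $u=\ell$, it exceeds $1/8$ on a subset of $E$ of probability at most $\exp(-\ell^2)$.

Exchanging sines and cosines changes only signs in the formula for $N_j$ and in (15). The same bound therefore holds for $\hat K$. ∎

### C.6 Completing the proof

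Let $t_b=b/n^2$ for $0\le b\le Tn^2$. This grid contains the integers up to $T$ and has at most $n^3$ points. Let $E_b$ be the event that $\mathcal I$ holds and the states at $t_0,\dots,t_b$ are 1-regular. It is closed and invariant.

*Between grid points.* We claim that, for $b<Tn^2$, the run is 2-regular on $[0,t_{b+1}]$ whenever $E_b$ holds. By induction, it is 2-regular on $[0,t_b]$. By Lemma 3 and (4), the speed of $W_s$ on $[t_b,t_{b+1}]$ is at most $\sqrt n/(2a)\le n$.

On this interval, $W$ therefore changes by at most $1/n$ in Frobenius norm, and $\|J\|\le2$ by Lemma 2. It follows that $e$ changes by at most $n^{-3/2}$, and that $\nabla^2\Psi_e(w)$ changes by at most $1/n$ for every $w$. The kernels change by at most $C/n$, and $\sin(WX)$ by at most $n^{-1/2}$. This proves the claim.

*At grid points.* Put $\pi_b(Z)=\mathbb P(E_b^c\mid Z)$. We show by induction that
$$\mathbb P\big(\pi_b>(b+1)n^{-6}\big)\le(b+1)n^{-6}.\tag{18}$$
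At time $0$, Lemma 1 gives (R1)–(R3), and $e_0=-y$ gives (R4). Lemma 5 with $E=\mathcal I$ gives (R5). Thus $\mathbb P(E_0^c)\le2n^{-20}$, and Markov's inequality proves (18) for $b=0$.

Assume (18) for $b$. Then $\mathbb P(E_b)\ge1/2$. On the set $\mathcal Z=\{\pi_b\le(b+1)n^{-6}\}$, we have $\pi_b\le n^{-3}$. Lemma 7, with $E=E_b$ and $t=t_{b+1}$, gives
$$\mathbb E[\mathbf 1_{\mathcal Z}(\pi_{b+1}-\pi_b)]\le2n^{-15}.$$
The increment is nonnegative. By Markov's inequality, it exceeds $n^{-6}$ on a subset of $\mathcal Z$ of probability at most $n^{-6}$. This proves (18) for $b+1$.

*After time $T$.* By (18), with probability at least $1-2n^{-3}$ the run is 2-regular on $[0,T]$ and 1-regular at $T$. Lemma 3 gives the stated rate up to time $T$, and
$$\|e_T\|\le\sqrt n\exp(-T/16)\le1/n\le a/(500\beta).$$
Lemma 2 now applies at $t_0=T$. Since $0.9^2<7/8$, the rate continues for all $t$. The remaining trajectory has length at most $1$, so the iterates converge to an interpolant.

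Finally, $\|W_t\|\le2\ell^2\sqrt d$ for every $t\le\infty$. By (1), the Lipschitz constant of $f_{W_t}$ on $\mathbb R^d$ is at most $2a\ell^2\sqrt d=2\ell^{13}\sqrt{n/k}$. ∎

## D Proof of Theorem 2

Fix $(Z,G)\in\mathcal I$. In this appendix, $J$, $K$, $D_j$, $w_j$ and $S=\sin(W_0X)$ are evaluated at initialization unless an argument is shown. Lemma 2 with $t_0=0$ gives convergence at the stated rate, together with
$$\sum_t\|e_t\|\le10\sqrt n,\qquad\sup_t\|W_t-W_0\|_F\le5\sqrt n/a.$$

### D.1 Reduction to the linearized network

Let $\Delta=W_\infty-W_0$ and $\tilde c=-\frac12\sum_te_t$. Summing (2) and using $\beta\le1$ gives $\|a\Delta-J^*\tilde c\|_F\le Cn/a$. Taylor's theorem for $\Phi$ gives $\|y-aJ\Delta\|\le Cn/a$. Hence $\|y-K\tilde c\|\le Cn/a$. With $c=K^{-1}y$, we obtain
$$\|a\Delta-J^*c\|_F\le Cn/a.$$

The first-order change of $f_W$ in the direction $J^*c/a$ is
$$f^{\rm lin}(x)=\sum_{j=1}^m\sin\langle w_j,x\rangle\,\langle u_j,x\rangle,\qquad u_j=\frac2kXD_jc.$$
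For $\|x\|\le1$, the first two derivatives of $w\mapsto\sin\langle w,x\rangle\,w$ have norm at most $\|w\|+2$. This is at most $n$ along the segment from $W_0$ to $W_\infty$. Expanding $\nabla f_W(x)$ in $W$, and using $f_{W_0}=0$, gives
$$\sup_{\|x\|\le1}\|\nabla f_{W_\infty}(x)-\nabla f^{\rm lin}(x)\|\le Cn^2/a\le C/n.\tag{19}$$

### D.2 Upper bound

Let $\Lambda=\sqrt{n/k}+\sqrt{nd}/k\ge1$. For $\|x\|,\|v\|\le1$, we have $\langle\nabla f^{\rm lin}(x),v\rangle=\langle b,c\rangle$, where
$$b=(X^\top v)\odot A+(X^\top x)\odot A',$$
$$A=\tfrac1kS^\top\sin(W_0x),\qquad A'=\tfrac1kS^\top\big(\cos(W_0x)\odot W_0v\big).$$
By Lemma 1, $\|A\|+\|A'\|\le\|S\|(\sqrt k+\|W_0\|)/k\le C\ell^{3/2}\Lambda$.

Split the entries of $X^\top v$ and $X^\top x$ according to whether their magnitude is at most $\kappa$. This gives $b=b'+b''$, where $b'$ comes from the small entries. By (3) and the Cauchy–Schwarz inequality,
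$$\|b'\|\le C\kappa\ell^{3/2}\Lambda,\qquad\|b''\|_1\le C\ell^{3/2}\Lambda.$$

The vectors $b',b''$ and the matrix $K$ do not depend on $y$, and $\|K^{-1}\|\le4$. Apply Hoeffding's inequality in $y$ and a union bound. With probability at least $1-n^{-20}$, we have $\|c\|_\infty\le C\sqrt\ell$ and
$$|\langle K^{-1}b',y\rangle|\le C\sqrt{d\ell}\,\|b'\|\le C\ell^{7/2}\Lambda$$
for all $(x,v)$ in an $n^{-5}$-net of size $\exp(Cd\ell)$. Thus $|\langle b,c\rangle|\le C\ell^{7/2}\Lambda$ on the net.

Since $m,\|w_j\|,\|u_j\|\le n$, the map $(x,v)\mapsto\langle\nabla f^{\rm lin}(x),v\rangle$ is $Cn^4$-Lipschitz. The bound therefore extends to all $(x,v)$. With (19), this proves the upper bound.

### D.3 Lower bound

Let $k\le d$. Since $K\preceq I$,
$$\sum_{j\le m}\|u_j\|^2=\frac2kc^\top Kc=\frac2ky^\top K^{-1}y\ge\frac{2n}k.$$
So some $j\le m$ has $\|u_j\|\ge2\sqrt n/k$.

By Lemma 1(b), there is a vector $p$ with $\|p\|\le4\pi/(\ell\sqrt d)$ such that $\langle w_j,p\rangle=\pi$ and $\langle w_{j'},p\rangle=0$ for all other $j'\le m$. Start from $u_j/(2\|u_j\|)$ and move parallel to $w_j$ by at most $\pi/(2\|w_j\|)$, to reach a point $x$ with $|\sin\langle w_j,x\rangle|=1$. Then $\langle u_j,x\rangle\ge\|u_j\|/4$, and $x$ and $x\pm p$ lie in the unit ball.

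Every term of $f^{\rm lin}$ except the $j$th is affine in the direction $p$. Therefore
$$\big|f^{\rm lin}(x+p)+f^{\rm lin}(x-p)-2f^{\rm lin}(x)\big|=4|\langle u_j,x\rangle|\ge\frac{2\sqrt n}k.$$
The left side is at most $2\|p\|\operatorname{Lip}(f^{\rm lin})$, so $\operatorname{Lip}(f^{\rm lin})\ge\ell\sqrt{nd}/(4\pi k)$. Since $\sqrt{nd}/k\ge1$ and $n$ is large, (19) gives $\operatorname{Lip}(f_{W_\infty})\ge\sqrt{nd}/k$. ∎
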